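# Efficient estimation of parameters in marginals under an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multivariate model with parametric marginals and unspecified dependence. Medovikov, Panchenko and Prokhorov (2024) show that a sieve MLE of the marginal parameters is asymptotically normal and efficient if the copula has a smooth positive density, the information is finite, and the sieve satisfies assumed rate conditions. We construct a sieve MLE that needs no condition on the copula. In any dimension and at every copula, including singular ones and those with infinite information, it is asymptotically normal and attains the local asymptotic minimax bound, which we derive. Its tuning does not depend on the copula, and its confidence intervals are valid uniformly over all copulas. A grouped version allows the dimension to grow as a power of the sample size.

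## 1 Introduction

Let $Y=(Y_1,\dots,Y_m)$ have marginal densities $f_j(\cdot;\beta)$ and cdf's $F_j(\cdot;\beta)$, where $\beta\in B\subset\mathbb R^p$. Nothing else is known about its distribution. The goal is to estimate the true value $\beta_o$ from an i.i.d. sample $\mathbf y_1,\dots,\mathbf y_N$. When the copula has a density $c$, the joint log-density is
$$\sum_{j=1}^m\ln f_j(y_j;\beta)+\ln c\big(F_1(y_1;\beta),\dots,F_m(y_m;\beta)\big).\tag{1}$$
Dropping the last term gives the quasi-MLE (QMLE), which can be very inefficient (Joe, 2005). A parametric model for $c$ can make the estimator inconsistent when it is misspecified (Prokhorov and Schmidt, 2009).

Medovikov, Panchenko and Prokhorov (2024), henceforth MPP, replace $c$ by a sieve and obtain asymptotic normality and efficiency. They require $\ln c$ to be Hölder smooth inside the cube and the information to be finite. They also assume a convergence rate for the sieve estimator, an approximation rate for the Riesz representer, and bounds on second derivatives of the likelihood. All of these conditions involve the unknown copula.

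The other close antecedents are Peng and Schick (2004, 2009), who treat bivariate models with parametric marginals. They build on Bickel, Ritov and Wellner (1991), who treat known marginals. Partitioning the sample space and projecting on additive functions are ideas from that literature, which also restricts the joint law. Its standard condition is that the law dominate a positive multiple of the product of its marginals (see, e.g., Wang and Peng, 2023). This fails for every Gaussian copula other than independence. Related work describes efficiency bounds as limits over growing sets of moment conditions (Chamberlain, 1987; Hristache and Patilea, 2011). The latter authors stress that such a limit need not be the bound unless suitable submodels exist.

We remove all conditions on the copula, using a different sieve from the Bernstein–Kantorovich sieve of MPP. Three ingredients make this possible. First, the cells of the sieve stay fixed on the scale of the data as $\beta$ varies, so a poor approximation of the copula does not displace the population maximizer. Second, a vanishing penalty keeps the likelihood stable when the dependence is degenerate. Third, we construct least favorable distributions with exactly the required marginals near any copula.

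Section 2 introduces the estimator and states the results. Section 3 evaluates the bound in examples, and Section 4 concludes. The Appendix contains the proofs.

## 2 Sieve MLE

Let $\mathcal P$ be the set of all laws $Q$ on $\mathbb R^m$ whose marginals are $F_j(\cdot;\beta)$ for some $\beta=\beta(Q)\in B$. The true law is $P_o$. The sieve has an order $J=J_N$ and a penalty weight $\delta=\delta_N\in(0,1)$. We take $N$ to be a multiple of $J$. Otherwise we discard fewer than $J$ observations, which does not affect the asymptotics.

### 2.1 Rank-Checkerboard Sieve

For $0<k<J$, let $\xi_{jk}$ be the order statistic of rank $kN/J$ in coordinate $j$, and put $\xi_{j0}=-\infty$, $\xi_{jJ}=\infty$. Define
$$A_{jk}=(\xi_{j,k-1},\xi_{jk}],\qquad q_{jk}(\beta)=\int_{A_{jk}}f_j(y;\beta)\,dy .$$
Let $\Gamma_N(\beta)$ be the set of nonnegative tables $\omega=(\omega_{\mathbf v})$, $\mathbf v\in\{1,\dots,J\}^m$, such that $\sum_{\mathbf v:v_j=k}\omega_{\mathbf v}=q_{jk}(\beta)$ for all $j,k$. Each table defines a proper copula density. It equals
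$$c_{\mathbf v}=\omega_{\mathbf v}\Big/\prod_jq_{jv_j}(\beta)$$
on the box $\prod_jF_j(A_{jv_j};\beta)$.

Let $N_{\mathbf v}$ count the observations in $\prod_jA_{jv_j}$, and set
$$\tau_{\mathbf v}=(1-\delta)N_{\mathbf v}/N+\delta J^{-m}.$$
The second term is a flattening constant in the sense of Fienberg and Holland (1972). The table $\tau$ has uniform margins. Our *sieve MLE* (SMLE) maximizes
$$\frac1N\sum_{i,j}\ln f_j(y_{ji};\beta)+\sum_{\mathbf v}\tau_{\mathbf v}\ln c_{\mathbf v}\tag{2}$$
over $\beta\in B$ and $\omega\in\Gamma_N(\beta)$. For $\delta=0$ this would be exactly the sample average of (1).

Maximizing over $\omega$ leaves $R(\beta)-D(\beta)$ up to a constant, where
$$R(\beta)=\frac1N\sum_{i,j}\ln f_j(y_{ji};\beta)-\frac1J\sum_{j,k}\ln q_{jk}(\beta),\qquad D(\beta)=\min_{\omega\in\Gamma_N(\beta)}\sum_{\mathbf v}\tau_{\mathbf v}\ln\frac{\tau_{\mathbf v}}{\omega_{\mathbf v}}.$$
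The term $R$ sums the marginal likelihoods within cells, and $-D$ is the profile likelihood of the table. Both are correctly specified under every copula and for every $J$, which is the source of robustness.

We also consider the *grouped SMLE*, which minimizes $D$ alone. For $m=1$ it is a maximum spacing estimator (cf. Cheng and Amin, 1983; Ranneby, 1984).

The $J^m$ weights need not be computed. Write $x(\mathbf v)=\sum_jx_j(v_j)$ for $x\in\mathbb R^{mJ}$. Lagrange duality, as in empirical likelihood (Qin and Lawless, 1994), gives
$$D(\beta)=\sup_x\Big\{\sum_{\mathbf v}\tau_{\mathbf v}\ln(1+x(\mathbf v))-\sum_{j,k}x_j(k)q_{jk}(\beta)\Big\},$$
subject to $\sum_j\min_kx_j(k)>-1$. This is a concave problem in $mJ$ variables. At most $N$ of the counts are nonzero, and Frullani's formula reduces the flattening term to a univariate integral:
$$J^{-m}\sum_{\mathbf v}\ln(1+x(\mathbf v))=\int_0^\infty\Big\{1-\prod_j\frac1J\sum_ke^{-ux_j(k)}\Big\}\frac{e^{-u}}u\,du .$$

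### 2.2 Asymptotic Properties

Our assumptions concern only the marginal families and the tuning constants.

**Assumptions**

**A1** (identification) $B$ is compact, $\beta_o\in\operatorname{int}B$, and different values of $\beta$ give different $m$-tuples of marginals.

**A2** (regular marginals) The map $\Phi(\beta)=\big(\sqrt{f_j(\cdot;\beta)}\big)_{j\le m}\in L^2(\mathbb R)^m$ is continuously differentiable on an open set containing $B$. With scores $s_j$ defined by $\dot\Phi_j=\frac12s_j'\sqrt{f_j}$, the matrix $I_Q=\sum_jE[s_js_j']$ is nonsingular at $\beta_o$.

Let $\varpi$ be the modulus of continuity of $\dot\Phi$ on $B$.

**A3** (tuning) $J\to\infty$, $\delta\to0$, $J^4\ln^3N/(N\delta^2)\to0$ and $J\varpi(\sqrt{J/N})^2/\delta\to0$.

Since $\varpi$ is known, A3 can always be met by taking $\delta=1/J$ and letting $J$ grow slowly. If $\dot\Phi$ is Lipschitz, $J=\lfloor N^{1/7}\rfloor$ and $\delta=1/J$ work in every fixed dimension. The ungrouped estimator needs one more classical condition.

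**A4** (ungrouped SMLE only) $B$ is convex, the sets $\{f_j>0\}$ do not depend on $\beta$, and $\ln f_j$ is twice continuously differentiable in $\beta$ on these sets. Its Hessian is bounded in norm by some $L_j(y)$ with $\sup_{\beta\in B}E_\beta L_j^2<\infty$.

We next describe the bound. Put $U_j=F_j(Y_j;\beta_o)$. For a tuple $a=(a_1,\dots,a_m)$ of mean-zero functions in $L^2[0,1]$, let
$$a(U)=\sum_ja_j(U_j),\qquad G(a)=\sum_jE[a_j(U_j)s_j(Y_j)].$$
Let $\mathcal N$ be the closure of $\{a(U):G(a)=0\}$ in $L^2(P_o)$. The QMLE has influence function $\psi_Q=I_Q^{-1}\sum_js_j$. Projecting componentwise, define
$$\psi=\psi_Q-\operatorname{Proj}(\psi_Q\mid\mathcal N),\qquad V=E[\psi\psi'].$$
For every $a$ we have $a(U)-G(a)'\psi\in\mathcal N$, and $\psi\perp\mathcal N$. Therefore
$$E[a(U)\psi]=VG(a),\qquad \lambda'V\lambda=\inf\{E\,a(U)^2:G(a)=\lambda\}.\tag{3}$$
The matrix $V$ exists for every copula and never exceeds the QMLE variance. It may be singular, which corresponds to infinite information.

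To estimate $V$, let $\mathcal X$ be the space of $x\in\mathbb R^{mJ}$ with $\sum_kx_j(k)=0$ for each $j$. Give it the inner product $\langle x,y\rangle=J^{-1}\sum_{j,k}x_j(k)y_j(k)$ and norm $|x|$. Define $e(\beta)\in\mathcal X$ and the operator $\hat\Omega$ on $\mathcal X$ by
$$e_j(k;\beta)=Jq_{jk}(\beta)-1,\qquad\langle x,\hat\Omega y\rangle=\sum_{\mathbf v}\tau_{\mathbf v}x(\mathbf v)y(\mathbf v).$$
With $\dot e$ the derivative of $e$ and a star denoting the adjoint, put $\hat V=\{\dot e(\hat\beta)^*\hat\Omega^{-1}\dot e(\hat\beta)\}^{-1}$.

In Theorems 1–3, $m$ is fixed and $\hat\beta$ is either the SMLE under A1–A4 or the grouped SMLE under A1–A3. Any measurable global optimizer may be used.

**Theorem 1.** *For every copula, $\hat V\to V$ in probability and*
$$\sqrt N(\hat\beta-\beta_o)=N^{-1/2}\sum_{i=1}^N\psi(\mathbf y_i)+o_p(1)\Rightarrow N(0,V).$$

Let $H$ denote Hellinger distance. Let $\ell\ge0$ be a bounded continuous loss with convex symmetric sublevel sets.

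**Theorem 2.** *(a) Let $r_N\to0$ and $r_N/\{N^{-1/2}+\varpi(N^{-1/2})\}\to\infty$. For an estimator $T_N$ put*
$$\mathcal R_N(T_N)=\sup_{Q\in\mathcal P:\,H(Q,P_o)\le r_N}E_Q\,\ell\big(\sqrt N(T_N-\beta(Q))\big).$$
*For every copula,*
$$\lim_N\inf_{T_N}\mathcal R_N(T_N)=\lim_N\mathcal R_N(\hat\beta)=\int\ell\,dN(0,V).$$

*(b) Suppose also that $\dot\Phi$ is Lipschitz and that the copula dominates Lebesgue measure on the cube. Then $\psi$ is the efficient influence function and $\hat\beta$ is regular. The limit law of every regular estimator is $N(0,V)$ convolved with another law.*

For Lipschitz $\dot\Phi$, part (a) allows any shrinking radius with $\sqrt Nr_N\to\infty$. Every copula in the class of MPP has a positive density, so it meets the copula condition in (b). There $V$ is the usual semiparametric bound, which MPP write as $(E[S_\beta S_\beta'])^{-1}$. Section 3 shows that (b) can fail at other copulas.

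**Theorem 3.** *Let the true parameter be $\beta_N\to\beta_o$, let $\lambda_N\neq0$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. With the infimum taken over all copulas $C$,*
$$\liminf_N\inf_C\Pr\nolimits_{\beta_N,C}\Big\{|\lambda_N'(\hat\beta-\beta_N)|\le z_{\alpha/2}\sqrt{\lambda_N'\hat V\lambda_N/N}\Big\}\ge1-\alpha .$$

Finally, we let the dimension grow. Suppose that $Y_1,Y_2,\dots$ have densities $f(\cdot;\beta_j)$ from one family that satisfies A1–A2 with a Lipschitz derivative. Suppose that all $\beta_j$ lie in a compact set $B_o\subset\operatorname{int}B$ on which the Fisher information is nonsingular. We observe the first $m=m_N\to\infty$ coordinates and compute the grouped SMLE over $B^m$. Let $V^{(m)}$ be the block for $\beta_1$ of the bound based on $m$ coordinates. By (3), it decreases to a limit $V^{(\infty)}$.

**Theorem 4.** *In this setting, let $J\to\infty$, $\delta\to0$ and $m^6J^4\ln^3N/(N\delta^2)\to0$. For every joint law of the sequence,*
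$$\sqrt N(\hat\beta_1-\beta_1)\Rightarrow N(0,V^{(\infty)}).$$
*The coverage bound of Theorem 3 holds uniformly over all copulas and all parameters in $B_o^m$.*

In particular, $m$ can be of order $N^a$ for any $a<1/6$.

## 3 Examples

*Gaussian copulas.* Let the normal scores $Z_j$ have a nonsingular correlation matrix $\Sigma$, with entrywise powers $\Sigma^{\circ k}$. Let $h_k$ be the orthonormal Hermite polynomials, and let $M_k$ have rows $E[h_k(Z_j)s_j']$. If $a_j(U_j)=\sum_{k\ge1}\alpha_{kj}h_k(Z_j)$, then $Ea(U)^2=\sum_k\alpha_k'\Sigma^{\circ k}\alpha_k$ and $G(a)=\sum_kM_k'\alpha_k$. Solving (3) gives
$$V=\Big(\sum_{k\ge1}M_k'(\Sigma^{\circ k})^{-1}M_k\Big)^{-1}.$$

*Fréchet bounds.* Take two exponential marginals parameterized by their log-means. Their scores are $\sigma(U_j)$, where $\sigma(u)=-\ln(1-u)-1$. If $U_2=U_1$, then (3) gives $\lambda'V\lambda=(\lambda_1+\lambda_2)^2$, which is the QMLE variance.

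If $U_2=1-U_1$, take $a_2(u)=-a_1(1-u)$. Then $a(U)=0$, while $G(a)$ ranges over $\mathbb R^2$ because $\sigma(u)$ and $\sigma(1-u)$ are linearly independent. Hence $V=0$ and $\hat\beta-\beta_o=o_p(N^{-1/2})$. This is the limiting form of the asymmetry reported by Joe (2005) and MPP, attained here without knowledge of the copula.

*Failure of the convolution bound.* Let $Y_1\sim N(\beta,1)$ and $Y_2\sim N(\beta+\beta^2,1)$, with $\beta_o=0$ and $Y_1=Y_2$ under $P_o$. Here $V=1$. Every law with parameter $\beta$ near zero puts mass at least of order $\beta^2$ off the diagonal. A path $Q_\epsilon$ that is differentiable in quadratic mean puts mass $o(\epsilon^2)$ there, so $\beta(Q_\epsilon)=o(\epsilon)$. The constant estimator $0$ is therefore regular along all such paths, and the conclusion of Theorem 2(b) fails. Theorem 2(a) still applies.

## 4 Concluding Remarks

Efficient estimation of marginal parameters requires no regularity of the dependence structure. One sieve MLE, tuned from the marginal families alone, is locally asymptotically minimax at every copula and supports inference that is uniform over copulas.

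Our results assume correctly specified marginals, and they make no claim about the Bernstein–Kantorovich estimator itself. We have not optimized the growth conditions, proved a lower bound for growing $m$, or studied the finite-sample choice of $J$ and $\delta$.

## Appendix: Proofs

The letter $K$ denotes constants that do not depend on $N$ or the copula. In the setting of Theorem 4 they do not depend on $m$ either.

### A.1 Two lemmas

**Lemma 1.** *Let $B_o\subset\operatorname{int}B$ be compact, with $I_Q$ nonsingular on $B_o$. There is $\kappa>0$ such that*
$$\sum_j\max_k|F_j(\xi_{jk};\beta)-F_j(\xi_{jk};\bar\beta)|^2\ge\kappa|\beta-\bar\beta|^2$$
*for all $\beta\in B$, all $\bar\beta\in B_o$, and all grids whose cells have probability at most $\kappa$ under $\bar\beta$.*

**Proof.** Otherwise there are $\beta_n\to\beta$, $\bar\beta_n\to\bar\beta$ with $\beta_n\ne\bar\beta_n$, and grids with maximal cell probability tending to zero, for which the left side is $o(|\beta_n-\bar\beta_n|^2)$. Monotonicity of cdf's gives $F_j(\cdot;\beta)=F_j(\cdot;\bar\beta)$ for all $j$. So $\beta=\bar\beta$ by A1.

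Along a subsequence, $(\beta_n-\bar\beta_n)/|\beta_n-\bar\beta_n|\to u$. By A2,
$$\frac{f_j(\cdot;\beta_n)-f_j(\cdot;\bar\beta_n)}{|\beta_n-\bar\beta_n|}\to u's_jf_j\quad\text{in }L^1,$$
with the limit evaluated at $\bar\beta$. Thus $\int_{-\infty}^yu's_jf_j$ tends to zero uniformly over grid points $y$. By Cauchy–Schwarz, its oscillation within cells also tends to zero. It therefore vanishes identically, so $u'I_Qu=0$, a contradiction. ∎

Since $\tau$ has uniform margins, every $x\in\mathcal X$ satisfies $\sum_{\mathbf v}\tau_{\mathbf v}x(\mathbf v)=0$ and
$$\delta|x|^2\le\langle x,\hat\Omega x\rangle\le m|x|^2,\qquad\max_{\mathbf v}|x(\mathbf v)|\le\sqrt{mJ}\,|x|.\tag{4}$$

**Lemma 2.** *Let $\chi(\beta)=\langle e(\beta),\hat\Omega^{-1}e(\beta)\rangle$ and $\mu=(mJ\chi/\delta)^{1/2}$. If $\mu\le1/2$, then $|D-\chi/2|\le\mu\chi$.*

**Proof.** Put $x=\hat\Omega^{-1}e$. Then $\sum\tau_{\mathbf v}x(\mathbf v)^2=\chi$, and $\max|x(\mathbf v)|\le\mu$ by (4). The inequality $|\ln(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$ shows that both sums $\sum\tau_{\mathbf v}\ln(1\pm x(\mathbf v))$ are within $\mu\chi$ of $-\chi/2$.

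A probability table $\omega$ lies in $\Gamma_N(\beta)$ exactly when $\sum\omega_{\mathbf v}y(\mathbf v)=\langle y,e\rangle$ for all $y\in\mathcal X$. The table $\tau(1+x)$ has this property, so $D\le\chi/2+\mu\chi$. Conversely, for any $\omega\in\Gamma_N(\beta)$, the inequality $\ln u\le u-1$ gives
$$\sum\tau_{\mathbf v}\ln\frac{\omega_{\mathbf v}(1-x(\mathbf v))}{\tau_{\mathbf v}}\le\sum\omega_{\mathbf v}(1-x(\mathbf v))-1=-\chi.$$
Hence $D\ge\chi/2-\mu\chi$. ∎

### A.2 An expansion that is uniform over copulas

We treat two cases together. In the first, $m$ is fixed and the true parameter is $\beta_N\to\beta_o$. In the second, the setting is that of Theorem 4 and $\beta_N\in B_o^m$ is arbitrary. In both, the copula may change arbitrarily with $N$.

In the second case $\dot\Phi$ is block diagonal, so its norm and Lipschitz constant are bounded in $m$. Lemma 1, applied to each coordinate separately, holds with $\kappa$ independent of $m$.

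Put $U_j=F_j(Y_j;\beta_N)$, with observed values $\mathbf u_i$, and let $\sigma_j(u)=s_j(F_j^{-1}(u;\beta_N);\beta_N)$. Identify each $x_j$ with a step function on the $J$ equal subintervals of $[0,1]$. Define nonrandom maps $d:\mathbb R^p\to\mathcal X$ and $\Omega:\mathcal X\to\mathcal X$, and a random $z\in\mathcal X$, by
$$(dt)_j(k)=J\int_{(k-1)/J}^{k/J}t'\sigma_j,\qquad\langle x,\Omega y\rangle=(1-\delta)E[x(U)y(U)]+\delta\langle x,y\rangle,$$
$$\langle x,z\rangle=N^{-1/2}\sum_ix(\mathbf u_i).$$
The operator $\Omega$ also satisfies (4). Write
$$\|x\|_*^2=\langle x,\Omega^{-1}x\rangle,\quad I_N=d^*\Omega^{-1}d,\quad n(t)=t'I_Nt,\quad Z=d^*\Omega^{-1}z,\quad t_*=I_N^{-1}Z.$$

Apply Lemma 1 to the grid of true quantiles with $\beta=\beta_N+\epsilon t$, and let $\epsilon\to0$. Since $|\int_0^{k/J}t'\sigma_j|^2\le J^{-1}\sum_l(dt)_j(l)^2$, this gives $|dt|^2\ge\kappa|t|^2$. Hence
$$\kappa|t|^2/m\le n(t)\le K|t|^2/\delta.\tag{5}$$
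The covariance operator of $z$ is at most $\Omega/(1-\delta)$. Taking traces yields
$$\|z\|_*^2=O_p(mJ),\qquad n(t_*)=O_p(p)=O_p(m).\tag{6}$$

We also use the fact that $\sigma_j$ is continuous in $\beta$ as an element of $L^2[0,1]$. Its norm is continuous by A2. So is $\int a\sigma_j=2\int a(F_j)\Phi_j\dot\Phi_j'$ for every continuous $a$. Weak continuity and continuity of the norm give the claim.

**Proposition 1.** *Let $\hat t=\sqrt N(\hat\beta-\beta_N)$. Then $n(\hat t-t_*)=o_p(1)$, and $t'\hat V^{-1}t=(1+o_p(1))\,n(t)$ uniformly in $t$.*

**Proof.** Put $\eta=(\ln N/N)^{1/2}$ and
$$\gamma=\frac{m^{3/2}J\ln^{3/4}N}{\delta^{1/2}N^{1/4}}+m^{5/2}(J/\delta)^{1/2}\varpi(\sqrt{J/N}),\qquad\zeta=\frac\gamma{m\sqrt J}.$$
In both cases $\gamma\to0$. Write $\beta_t=\beta_N+t/\sqrt N$. Steps 1 and 2 hold uniformly over $|t|\le K_0m\sqrt J$, for any fixed $K_0$.

*Step 1: the random grid.* Let $b=\sqrt Ne(\beta_N)+z$. We show that, with probability tending to one,
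$$|b|\le K\zeta\sqrt{J\delta},\qquad\|\dot e(\beta_t)-d\|\le K\zeta\sqrt{\delta/m},\tag{7}$$
and that $\|\hat\Omega-\Omega\|=O_p(\zeta\delta)$.

Let $\mathbb F_j$ be the empirical cdf of $U_j$. Apply Bernstein's inequality and a union bound to intervals with endpoints in $\{0,1/N,\dots,1\}$. With probability tending to one, for all $j$ and $u<w$,
$$|\mathbb F_j(w)-\mathbb F_j(u)-(w-u)|\le K(\eta\sqrt{w-u}+\eta^2).\tag{8}$$
Work on this event. The points $\hat u_{jk}=F_j(\xi_{jk};\beta_N)$ satisfy $\mathbb F_j(\hat u_{jk})=k/J$. Hence $|\hat u_{jk}-k/J|\le K\eta$ and $|Jq_{jk}(\beta_N)-1|\le KJ\eta\to0$.

As in Bahadur (1966), we have $b_j(k)=J\sqrt N(\rho_{jk}-\rho_{j,k-1})$, where
$$\rho_{jk}=\hat u_{jk}-k/J-\{\mathbb F_j(\hat u_{jk})-\mathbb F_j(k/J)\}.$$
By (8), $|\rho_{jk}|\le K\eta^{3/2}$. This proves the first bound in (7).

For each $j$, the intervals between $k/J$ and $\hat u_{jk}$ are disjoint and have length at most $K\eta$. Cauchy–Schwarz on these intervals gives $\|\dot e(\beta_N)-d\|\le K\sqrt{J\eta}$. Next,
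$$(\dot e(\beta)t)_j(k)=2J\int_{A_{jk}}\Phi_j(\beta)\,\dot\Phi_j(\beta)t .$$
An array with entries $J\int_{A_{jk}}g_j\tilde g_j$ has squared norm at most $J\max_{j,k}\int_{A_{jk}}g_j^2\cdot\sum_j\int\tilde g_j^2$. Varying one factor at a time therefore gives
$$\|\dot e(\beta_t)-\dot e(\beta_N)\|\le K\|\dot\Phi(\beta_t)-\dot\Phi(\beta_N)\|+K\sqrt J|\beta_t-\beta_N|\le Km\varpi(\sqrt{J/N})+\frac{KmJ}{\sqrt N}.$$
The last step divides the segment from $\beta_N$ to $\beta_t$ into pieces of length at most $\sqrt{J/N}$. The second bound in (7) follows.

For $j\ne l$, compare the bivariate table of rank cells with the true cell probabilities of $(U_j,U_l)$. Classifying coordinate $j$ by $U_j$ instead of by rank changes each row by at most $K\eta$ in $\ell^1$ norm. This is because the observations in the first $k$ classes under the two rules form nested sets whose sizes differ by at most $KN\eta$. The change thus has Frobenius norm at most $K\sqrt J\eta$. The same holds for coordinate $l$.

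The remaining multinomial error has expected squared Frobenius norm at most $1/N$. The diagonal blocks of $\hat\Omega$ and $\Omega$ agree. Summing squares over pairs, and allowing a factor $J$ for the normalization of $\mathcal X$, gives
$$\|\hat\Omega-\Omega\|=O_p(mJ^{3/2}\eta)=O_p(\zeta\delta).$$

*Step 2: a quadratic expansion.* Integrating $\dot e$ gives $\sqrt Ne(\beta_t)=-z+b+dt+r(t)$. By (5) and (7),
$$\|b\|_*\le K\zeta\sqrt J,\qquad\|r(t)\|_*\le K\zeta\sqrt{n(t)}.$$
Replacing $\hat\Omega^{-1}$ by $\Omega^{-1}$ changes $\langle x,\hat\Omega^{-1}y\rangle$ by $O_p(\zeta)\|x\|_*\|y\|_*$. Together with (6), this gives
$$N\{\chi(\beta_t)-\chi(\beta_N)\}=-2t'Z+n(t)+O_p(\zeta)\{\sqrt{mJn(t)}+n(t)\}$$
and $N\chi(\beta_t)=O_p(1)\{mJ+n(t)\}$.

Since $n(t)\le Km^2J/\delta$, Lemma 2 applies with $\mu=O_p(m^{3/2}J/(\delta\sqrt N))=O_p(\gamma/(mJ))$. Thus $ND(\beta_N)=O_p(mJ)$ and
$$N\{D(\beta_t)-D(\beta_N)\}=-t'Z+\tfrac12n(t)+O_p(\gamma)\{1+n(t)/m\}.\tag{9}$$

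*Step 3: the within-cell term.* This step concerns only the ungrouped SMLE, so $m$ is fixed and A4 holds. Let $W(t)=N\{R(\beta_t)-R(\beta_N)\}$. We claim that
$$\sup_{|t|\le K}|W(t)|=o_p(1),\qquad W(t)\le o_p(1)(1+|t|^2)\ \text{ uniformly over }\beta_t\in B.\tag{10}$$

The Hessians of $\ln f_j$ obey a uniform law of large numbers on $B$. The usual bracketing proof applies because they are continuous in $\beta$, their envelope has bounded second moment, and the true marginals converge in total variation. The information identity at $\beta_o$ follows by comparing Taylor's formula with the likelihood expansion implied by A2 (van der Vaart, 1998, Theorem 7.2). Uniformly over bounded $t$, the density terms of $W(t)$ therefore equal
$$N^{-1/2}\sum_{i,j}t'\sigma_j(u_{ji})-\tfrac12t'I_Qt+o_p(1).$$

For bounded $t$ we have $|e(\beta_t)|=O_p(\sqrt{J/N})$, so
$$-\frac NJ\sum_{j,k}\ln(1+e_j(k;\beta_t))=\frac N2|e(\beta_t)|^2+O_p(J^2/\sqrt N).$$
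By (7), the remaining terms of $W(t)$ equal $-\langle z,dt\rangle+\frac12|dt|^2+o_p(1)$. The cell averages of $\sigma_j$ differ from $\sigma_j$ by $o(1)$ in $L^2$. The two contributions thus cancel up to $o_p(1)$, proving the first claim.

For the second claim, let $g_j=\ln\{f_j(\cdot;\beta_t)/f_j(\cdot;\beta_N)\}$. Jensen's inequality within each cell gives $W(t)\le N\sum_j\Lambda_j(g_j)$, where
$$\Lambda_j(g)=\frac1N\sum_ig(y_{ji})-Eg+\sum_k\{q_{jk}(\beta_N)-1/J\}E(g\mid A_{jk}).$$
Here expectations integrate against $F_j(\cdot;\beta_N)$ with the grid held fixed. The last sum is at most $KJ\eta E|g|$ in absolute value. Taylor's formula and the uniform law give
$$W(t)\le t'\sqrt N\sum_j\Lambda_j(s_j)+o_p(1)|t|^2.$$
Take $t$ equal to plus and minus each coordinate vector. The first claim then forces $\sqrt N\sum_j\Lambda_j(s_j)=o_p(1)$, which proves (10).

*Step 4: the optimizer.* Passing to a margin decreases Kullback–Leibler divergence. Pinsker's inequality then gives $D(\beta)\ge2\max_{j,k}|F_j(\xi_{jk};\beta)-k/J|^2$. By Lemma 1,
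$$\kappa|\hat t|^2\le mN\{D(\hat\beta)+D(\beta_N)\}.$$
For the grouped SMLE, $D(\hat\beta)\le D(\beta_N)$. For the ungrouped SMLE, (10) gives $ND(\hat\beta)\le ND(\beta_N)+o_p(1)(1+|\hat t|^2)$. In either case $|\hat t|=O_p(m\sqrt J)$. Also $|t_*|=O_p(m)$ by (5) and (6).

We can now compare the criterion at $\hat t$ and $t_*$. Using (9), and (10) where needed,
$$n(\hat t-t_*)\le o_p(1)\{1+n(\hat t)/m+n(t_*)/m\}.$$
Since $n(\hat t)\le2n(\hat t-t_*)+2n(t_*)$, the first assertion follows from (6). The second follows from (5) and the bounds of Step 1 at $\hat t$. ∎

### A.3 Proof of Theorem 1

Define $\psi_N$ by $\lambda'\psi_N=\Omega^{-1}dI_N^{-1}\lambda\in\mathcal X$. Then $t_*=N^{-1/2}\sum_i\psi_N(\mathbf u_i)$, and
$$\lambda'I_N^{-1}\lambda=\min\{\langle x,\Omega x\rangle:d^*x=\lambda\},\tag{11}$$
with the minimum at $x=\lambda'\psi_N$. For fixed $m$, Proposition 1 and (5) give $\hat t=t_*+o_p(1)$.

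Suppose that $\beta_N\to\beta_o$ and that the copulas converge weakly to that of $P_o$. We claim that
$$\limsup_N\lambda'I_N^{-1}\lambda\le\lambda'V\lambda.\tag{12}$$
Fix $a$ with $G(a)=\lambda$, and let $x_N$ consist of its cell averages. Then $x_{Nj}\to a_j$ in $L^2$ and $d^*x_N\to\lambda$. Adding $d(d^*d)^{-1}(\lambda-d^*x_N)$, whose norm tends to zero, makes $x_N$ feasible in (11).

Moreover, $\langle x_N,\Omega x_N\rangle\to E_{P_o}a(U)^2$. To see this, approximate each $a_j$ in $L^2[0,1]$ by a continuous function. The approximation error is uniform over copulas because their marginals are uniform. Taking the infimum over $a$ in (3) proves (12).

Now let the law be $P_o$. Since $G(\lambda'\psi_N)=\lambda$, the difference $\lambda'(\psi_N-\psi)$ lies in $\mathcal N$. Hence
$$0\le E\{\lambda'(\psi_N-\psi)\}^2=E(\lambda'\psi_N)^2-\lambda'V\lambda\le\frac{\lambda'I_N^{-1}\lambda}{1-\delta}-\lambda'V\lambda.\tag{13}$$
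By (12), $\psi_N\to\psi$ in $L^2(P_o)$ and $I_N^{-1}\to V$. Proposition 1 and the central limit theorem complete the proof. ∎

### A.4 Proof of Theorem 2

Let $\Pi$ be the product of the marginals of $P_o$. The next lemma turns a perturbation whose marginals are correct to first order into a member of $\mathcal P$.

**Lemma 3.** *Let $g\in L^2(P_o)$ satisfy $E(g\mid Y_j)=t's_j$ for all $j$. Put*
$$P_\epsilon=\frac{(1+\epsilon g/2)^2}{1+\epsilon^2Eg^2/4}\,P_o,\qquad M=(1-\pi)P_\epsilon+\pi\Pi,$$
*where $\epsilon\downarrow0$ and $\pi=\pi(\epsilon)\to0$. Suppose that either*

*(i) $\pi/\{\epsilon^2+\varpi(\epsilon)^2\}\to\infty$, or*

*(ii) $\pi=0$, $\varpi(\epsilon)=O(\epsilon)$ and $\Pi\ll P_o$.*

*Then there are $Q_\epsilon\in\mathcal P$ with $\beta(Q_\epsilon)=\beta_o+\epsilon t$ and $H(Q_\epsilon,M)=o(\epsilon)$.*

**Proof.** Take marginal densities relative to $F_j(\cdot;\beta_o)$. The $j$th marginal of $M$ has density $1+(1-\pi)\epsilon t's_j+\epsilon^2k_j$, where $|k_j|\le K\{1+|s_j|+E(g^2\mid Y_j)\}$. By A2, the target marginal has singular mass $o(\epsilon^2)$ and density $(1+\epsilon t's_j/2+\rho_j)^2$, where $\|\rho_j\|_2\le K\epsilon\varpi(\epsilon)$.

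Up to a signed measure of total variation $o(\epsilon^2)$, the target minus the marginal of $M$ therefore has density
$$2\rho_j+\pi\epsilon t's_j+\epsilon^2\{(t's_j)^2/4-k_j\}.$$
The mean of this function must be $o(\epsilon^2)$. Let $r_j$ be its centered version, and put $r(\mathbf y)=\sum_jr_j(y_j)$. The signed measure $M+r\Pi$ has mass one, and its marginals are within $o(\epsilon^2)$ of the targets. Also $|r|\le\bar r+\epsilon^2L$, where $L\in L^1(\Pi)$ is fixed and $\|\bar r\|_{L^2(\Pi)}\le K\epsilon\{\varpi(\epsilon)+\pi\}$.

Let $w$ be the density of the part of $M$ that is absolutely continuous with respect to $\Pi$. We claim that
$$\Delta:=\int\min(|r|,r^2/w)\,d\Pi=o(\epsilon^2).$$
Under (i), $w\ge\pi$, so dominated convergence gives
$$\Delta\le4\|\bar r\|_2^2/\pi+4\epsilon^2\int L\min(1,\epsilon^2L/\pi)\,d\Pi=o(\epsilon^2).$$
Under (ii), $r/\epsilon^2$ is uniformly integrable and $w$ converges $\Pi$-a.e. to a positive limit. Thus $\min(1,|r|/w)\to0$ in $\Pi$-probability, and the claim follows again.

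The negative part of $M+r\Pi$ has mass at most $\Delta$, and
$$\big(\sqrt{(w+r)_+}-\sqrt w\big)^2\le\min(|r|,r^2/w).$$
Let $M^+$ be the positive part, normalized to have mass one. Then $H(M^+,M)=o(\epsilon)$, and the marginals of $M^+$ are within $o(\epsilon^2)$ of the targets in total variation.

Finally, draw a vector from $M^+$ and pass each coordinate through the transition kernel of a maximal coupling with its target marginal. The resulting law $Q_\epsilon$ has exactly the target marginals. The vector changes with probability $o(\epsilon^2)$, so $H(Q_\epsilon,M^+)=o(\epsilon)$. ∎

**Part (a), lower bound.** If $V=0$, the bound is $\ell(0)=\min\ell$ and there is nothing to prove. Otherwise write $V=AA'$ with $A$ of full column rank, and $\psi=Ag$ with $E[gg']$ the identity. By (3), $E[a(U)g]=A'G(a)$ for all $a$. Hence $E(g\mid Y_j)=A's_j$. The family
$$P_\theta=\frac{(1+\theta'g/2)^2}{1+|\theta|^2/4}\,P_o$$
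is differentiable in quadratic mean at zero, with score $g$ and identity information.

For any such family, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that every estimator sequence satisfies
$$\sup_\Theta\liminf_N\max_{\theta\in\Theta}E_{\theta/\sqrt N}\,\ell\big(\sqrt N(T_N-\beta_o)-A\theta\big)\ge\int\ell\,dN(0,AA'),\tag{14}$$
where $\Theta$ ranges over finite sets. This includes randomized estimators, since ancillary random variables can be appended to each observation.

Choose $\pi_N=o(r_N^2)$ satisfying (i) with $\epsilon=N^{-1/2}$. For each $\theta$, apply Lemma 3 to $\theta'g$. It gives $Q_{N,\theta}\in\mathcal P$ with parameter $\beta_o+A\theta/\sqrt N$, at Hellinger distance $o(N^{-1/2})$ from
$$M_{N,\theta}=(1-\pi_N)P_{\theta/\sqrt N}+\pi_N\Pi.$$
The total variation distance between their $N$-fold products therefore tends to zero. Also $H(Q_{N,\theta},P_o)=O(N^{-1/2}+\sqrt{\pi_N})=o(r_N)$.

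A sample from $M_{N,\theta}$ can be generated from a sample from $P_{\theta/\sqrt N}$ without knowing $\theta$: replace each observation, with probability $\pi_N$, by a draw from $\Pi$. So (14) holds under $M_{N,\theta}$. As $\ell$ is bounded, it also holds under $Q_{N,\theta}$. This proves $\liminf_N\mathcal R_N(T_N)\ge\int\ell\,dN(0,V)$ for every sequence $T_N$.

**Part (a), upper bound.** Take any $Q_N\in\mathcal P$ with $H(Q_N,P_o)\to0$. By A1, continuity and compactness, $\beta(Q_N)\to\beta_o$. The copulas also converge weakly. Hence (12) holds and $\hat t=N^{-1/2}\sum_i\psi_N(\mathbf u_i)+o_p(1)$.

We have $\operatorname{Var}\psi_N\le I_N^{-1}/(1-\delta)$, and (4) gives $\sup|\psi_N|\le K\sqrt{J/\delta}=o(\sqrt N)$. By Lindeberg's theorem, every subsequence has a further subsequence along which $\hat t\Rightarrow N(0,V_1)$ for some $V_1\le V$. Anderson's lemma gives $\int\ell\,dN(0,V_1)\le\int\ell\,dN(0,V)$. Choosing $Q_N$ to nearly attain the supremum in $\mathcal R_N(\hat\beta)$ proves (a).

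**Part (b).** Let $Q_\epsilon$ be a path in $\mathcal P$ that is differentiable in quadratic mean at $P_o$, with score $g$. Its marginals are differentiable with scores $E(g\mid Y_j)$ (Bickel et al., 1993, Proposition A.5.5). Both $\Phi$ and $\dot\Phi(\beta_o)$ are injective and $B$ is compact. It follows that $\beta(Q_\epsilon)=\beta_o+\epsilon t+o(\epsilon)$, where $E(g\mid Y_j)=t's_j$ for all $j$.

Conversely, Lemma 3(ii) shows that every $g\in L^2(P_o)$ with this property is the score of a path in $\mathcal P$. These functions therefore form the tangent space.

For such $g$ we have $E[a(U)g]=G(a)'t$. Hence $g\perp\mathcal N$ and $E[\psi g]=E[\psi_Qg]=t$. By (3), the components of $\psi$ themselves lie in the tangent space. Thus $\psi$ is the efficient influence function.

When the tangent space is linear, every regular limit law has $N(0,E[\psi\psi'])$ as a convolution factor, and every estimator that is asymptotically linear in $\psi$ is regular (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Theorem 1 completes the proof. ∎

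### A.5 Proofs of Theorems 3 and 4

For coverage, take any sequence of laws allowed in Section A.2. Let $x_N=\lambda_N'\psi_N/(\lambda_N'I_N^{-1}\lambda_N)^{1/2}$, so that $\langle x_N,\Omega x_N\rangle=1$. Proposition 1 and Cauchy–Schwarz give
$$\frac{\lambda_N'\hat t}{(\lambda_N'\hat V\lambda_N)^{1/2}}=N^{-1/2}\sum_ix_N(\mathbf u_i)+o_p(1).$$
The summands are centered and have variance at most $1/(1-\delta)$. They are bounded by $\sqrt{mJ/\delta}=o(\sqrt N)$. Every subsequential limit is therefore centered normal with variance at most one. Since the sequence of laws was arbitrary, both coverage statements follow.

For the limit law in Theorem 4, fix the joint law and take $\lambda=(\lambda_1',0,\dots,0)'$. The affine sets $\{a(U):G(a)=\lambda\}$ increase with $m$. Let $\phi$ be the element of least norm in the closure of their union. By (3), $E\phi^2=\lambda_1'V^{(\infty)}\lambda_1$.

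Because $d$ is block diagonal, the proof of (12) can be carried out within the first $m_0$ coordinates, for any fixed $m_0$. Letting $m_0\to\infty$ gives $\limsup_N\lambda'I_N^{-1}\lambda\le E\phi^2$. The function $\lambda'\psi_N$ belongs to the union above. The Pythagorean argument in (13) therefore gives $\lambda'\psi_N\to\phi$ in $L^2$. Finally,
$$|\lambda'(\hat t-t_*)|^2\le(\lambda'I_N^{-1}\lambda)\,n(\hat t-t_*)=o_p(1).$$
The central limit theorem and the Cramér–Wold device finish the proof. ∎
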